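# Limits of Local Spectral Clustering on High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) recovers a cluster whose normalized cut is small relative to its inverse mixing time, provided that seeds and errors are weighted by degree. We show that these criteria can hold with room to spare while PPR, started from a typical sample, does no better than guessing. Take $n=e^{o(d)}$ samples from a balanced mixture of two standard Gaussians in $\mathbb R^d$ whose means are $\theta$ apart, with $\theta^2/\sqrt{2d}\to\delta<\infty$. Form a neighborhood graph of average degree $n^{1-c+o(1)}$, where $0<c<25/52$, and choose the seed uniformly. If an oracle picks the teleportation parameter and the sweep level, the misclassified fraction converges to $\Pr(N(0,1)>\delta/2)$ for plain sweep cuts, and to $\Pr(N(0,1)>9\delta/2)$ for degree-normalized ones. Both therefore need $\theta$ of order $d^{1/4}$. On the same graphs, global spectral clustering has vanishing error once $\theta^4\gg d(\log\log n)^2/\log n$. We also find a degree normalization, and a sparser graph outside this range, for which the oracle error of PPR vanishes for every $\delta>0$.

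## 1. Introduction

Suppose $\mathbf X=\{x_1,\dots,x_n\}$ consists of independent draws from the distribution $\mathbb P$ on $\mathbb R^d$ with density
$$f(x)=\tfrac12\phi(x-\mu)+\tfrac12\phi(x+\mu),\qquad \mu=\theta e/2, \tag{1}$$
where $\phi$ is the standard Gaussian density and $e$ is a unit vector. Write $x^1=\langle x,e\rangle$ and $s(x)=\operatorname{sign}(x^1)$. The task is to recover the *oracle clusters* $\mathcal C^\pm[\mathbf X]=\{x\in\mathbf X:s(x)=\pm1\}$.

The manuscript *Local Spectral Clustering of Density Upper Level Sets* (Anonymous) analyzes PPR on a neighborhood graph through two criteria, normalized cut and inverse mixing time. Its theory does not usefully cover Gaussian mixtures, so it compares PPR with the oracle clusters in one- and two-dimensional simulations. It closes by noting the absence of a lower bound.

One might hope to extend that theory to (1), at least when the two criteria are favorable. We show that in high dimension this fails for typical seeds, and we compute the limiting error exactly.

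### 1.1. Graph Connectivity Criteria

For an unweighted graph, let $\operatorname{vol}(S)$ be the total degree of $S$, and let $\operatorname{cut}(S)$ count the edges leaving $S$. Discard isolated vertices. Let $\mathbf W$ be the random walk matrix, with stationary distribution $\pi_x=\deg(x)/\operatorname{vol}(\mathbf X)$, and let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\mathbf I-\mathbf W$.

**External connectivity.** The normalized cut is $\Phi(S)=\operatorname{cut}(S)/\min\{\operatorname{vol}(S),\operatorname{vol}(S^c)\}$.

**Internal connectivity.** The inverse mixing time is $\Psi(S)=1/m$. Here $m$ is the first time at which every transition probability of the walk on the subgraph induced by $S$ is within a factor $1\pm\frac14$ of its stationary value.

Zhu et al. (2013) show that suitably tuned PPR returns a set $\widehat S$ with $\operatorname{vol}(\widehat S\triangle S)=O(\Phi/\Psi)\operatorname{vol}(S)$. This holds for a set of seeds carrying half the volume of $S$.

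### 1.2. PPR and Its Oracle Error

The graph $G_{n,r}$ joins distinct samples at distance at most $r$. For a seed $v$ and $\alpha\in(0,1)$, the PPR vector solves
$$\mathbf p_v=\alpha\mathbf e_v+(1-\alpha)\mathbf p_v\mathbf W. \tag{2}$$
Making the walk lazy only reparametrizes $\alpha$. For a fixed exponent $\gamma\in\mathbb R$ and a level $\beta>0$, define the sweep cut
$$S_{\alpha,\beta,\gamma}(v)=\{x:p_v(x)>\beta\deg(x)^\gamma\}. \tag{3}$$
The algorithm in Anonymous uses $\gamma=0$, while Andersen et al. (2006) and Green et al. (2021) use $\gamma=1$. Put
$$\operatorname{err}_v(S)=\frac{|S\,\triangle\,\mathcal C^{s(v)}[\mathbf X]|}{n},\qquad \operatorname{err}^*_\gamma(v)=\inf_{\alpha,\beta}\operatorname{err}_v\big(S_{\alpha,\beta,\gamma}(v)\big).$$
The infimum has access to the true clusters. It therefore bounds from below the error of every rule for choosing $\alpha$ and $\beta$, including minimization of the normalized cut.

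### 1.3. Summary of Results

Throughout, $\log n=o(d)$, $\theta^2/\sqrt{2d}\to\delta<\infty$, and the average degree is $n^{1-c+o(1)}$ with $0<c<1/2$.

1. Section 2 bounds the normalized cut of the oracle clusters (Theorem 1). It also bounds the graph's eigenvalues and, for $c<1-\sqrt3/2$, the clusters' mixing times (Theorem 2).
2. Section 3 shows that global spectral clustering, and PPR from a degree-weighted seed, have vanishing error when $\theta^4\gg d(\log\log n)^2/\log n$ (Theorem 3).
3. Section 4 gives our main result, the exact limit of $\operatorname{err}^*_\gamma(v)$ for a uniform seed when $c<25/52$ and $\gamma\ne9/10$ (Theorem 4). This separates PPR from global spectral clustering (Corollary 1).
4. Theorem 5 shows that neither the restriction on $\gamma$ nor the one on $c$ can simply be dropped.

### 1.4. Related Work

The closest lower bound is that of Green et al. (2021), the later version of the manuscript above. They show that PPR, at a prescribed teleportation parameter, fails on two thin rectangles in the plane. In their example a competing cut has smaller normalized cut than the cluster, so the same failure is expected of global spectral methods. Zhu et al. (2013) construct a graph on which their conductance guarantee is tight. Our lower bound covers all $\alpha$ and $\beta$ at once, has an exact constant, and applies on graphs where $\Phi/\Psi\to0$ and global spectral clustering succeeds.

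The scale $d^{1/4}$ is classical for distance-based clustering of Gaussians (Arora & Kannan, 2005; Dasgupta & Schulman, 2007), and spectral projection overcomes it (Vempala & Wang, 2004). Li & Schramm (2023) and Fernandez V & Zhu (2026) obtain recovery at much smaller separations from graphs that threshold *inner products*. Li and Schramm also observe that the true cut becomes sparse near the scale appearing in Theorem 1.

In block models, PPR has positive guarantees (Kloumann et al., 2017; Chen et al., 2020), though Li et al. (2019) show the benefit of giving long walks more weight. Our mechanism involves hubs, that is, central points of very high degree (Radovanović et al., 2010). It is close in spirit to the degeneracy of hitting times found by von Luxburg et al. (2014).

## 2. Cluster Quality Bounds for Gaussian Mixtures

### 2.1. Conditions on the Model

All limits are as $n\to\infty$, with $d$, $\theta$ and $r$ deterministic functions of $n$.

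**(A1)** *Subexponential sample size:* $\log n=o(d)$.

**(A2)** *Separation:* $\delta_n:=\theta^2/\sqrt{2d}\to\delta\in[0,\infty)$.

**(A3)** *Edge density:* $\rho:=\Pr(\|x_1-x_2\|\le r)=n^{-c+o(1)}$ for a fixed $c\in(0,1/2)$.

We parametrize the radius by $\tau$, where
$$r^2=2d-\tau\sqrt{2d}. \tag{4}$$
Then $\tau=(1+o(1))\sqrt{8c\log n}$; see Appendix A. We write "w.h.p." for "with probability tending to one".

### 2.2. Upper Bound on Normalized Cut

**Theorem 1.** *Under (A1)–(A3), $\Phi(\mathcal C^+[\mathbf X])=O_P(e^{-\delta_n\tau/4})$.*

### 2.3. Lower Bounds on Eigenvalues and Inverse Mixing Time

**Theorem 2.** *Under (A1)–(A3), there is a constant $C$ such that w.h.p.*
$$\lambda_2\ge n^{-o(1)},\qquad \lambda_3\ge\frac1{C\log n}.$$
*If $c<1-\sqrt3/2$, then w.h.p. also $\Psi(\mathcal C^\pm[\mathbf X])\ge1/(C\log^2n)$.*

*Remark 1.* All proofs are in the appendices. The sample is too small to fill out $\mathbb R^d$, and the degrees vary by powers of $n$. We therefore prove a spectral gap on a shell of high-degree points, then extend it outward in boundedly many layers.

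*Remark 2.* The number $1-\sqrt3/2\approx0.134$ is the connectivity threshold. For larger $c$, the graph has isolated vertices w.h.p. (Appendix A).

## 3. Consistent Cluster Estimation

The next condition makes the bound in Theorem 1 smaller than every power of $1/\log n$.

**(A4)** *Sparse true cut:* $\theta^4\gg d(\log\log n)^2/\log n$. Equivalently, $\delta_n\tau/\log\tau\to\infty$.

**Theorem 3.** *Assume (A1)–(A4).*

*(a) Let $\psi$ be a right eigenvector of $\mathbf I-\mathbf W$ for $\lambda_2$. Up to a global sign, $\operatorname{sign}\psi(x)=s(x)$ for all but $o_P(n)$ samples.*

*(b) Draw $v$ from $\pi$, and take $\alpha=(\log n)^{-3}$ and $\beta=1/\operatorname{vol}(\mathbf X)$. Then $\operatorname{err}_v(S_{\alpha,\beta,1}(v))\to0$ in probability.*

## 4. Exact Performance of PPR from a Typical Seed

Write $\operatorname{tail}(u)=\Pr(N(0,1)>u)$.

**Theorem 4.** *Assume (A1)–(A3) with $c<25/52$. Fix $\gamma\ne9/10$, and let $v$ be uniform on $\mathbf X$. Then, in probability,*
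$$\operatorname{err}^*_\gamma(v)\longrightarrow\operatorname{tail}\left(\frac{9\delta}{2\,|9-10\gamma|}\right). \tag{5}$$
*The limit is attained with $\alpha=1/2$ and a suitable $\beta$. If $\delta=0$, all sweep cuts simultaneously have error $\frac12+o_P(1)$.*

*Remark 3.* The limit is $\operatorname{tail}(\delta/2)$ for $\gamma=0$ and $\operatorname{tail}(9\delta/2)$ for $\gamma=1$. By Remark 2, the theorem covers every exponent $c>0$ at which the graph is connected.

*Remark 4.* The proof is organized around the *centrality*
$$\xi(x)=\frac{d-\|x-s(x)\mu\|^2}{\sqrt{2d}},$$
which is asymptotically standard normal and independent of $s(x)$. Between typical points, two-step walks dominate the nonstationary part of PPR, whatever $\alpha$ is. Each unit of $\xi(x)$ multiplies their weight by about $e^{3\tau/10}$, and multiplies $\deg(x)$ by about $e^{\tau/3}$. Lying in the other cluster multiplies their weight by about $e^{-3\delta\tau/10}$. Comparing these three rates gives (5).

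Theorems 1–4 combine as follows.

**Corollary 1.** *Assume (A1) and (A3) with $c<1-\sqrt3/2$, and suppose*
$$d(\log\log n)^2/\log n\ll\theta^4\ll d.$$
*Then $\Phi/\Psi\to0$ in probability for both oracle clusters, and global spectral clustering has vanishing error. Yet w.h.p., for all but $o(n)$ seeds, every PPR sweep cut with $\gamma\in\{0,1\}$ has error $\frac12+o(1)$.*

For $n=\lceil\exp(d^{1-\epsilon})\rceil$ with $0<\epsilon<1$, this covers $\theta=d^a$ for every $a\in(\epsilon/4,1/4)$. There is no conflict with Zhu et al. (2013). By Theorem 3(b), the good seeds for $\gamma=1$ carry almost all of the volume, although they are a vanishing fraction of the sample.

**Theorem 5.** *Assume (A1)–(A3) with $\delta>0$, and let $v$ be uniform on $\mathbf X$. Then $\operatorname{err}^*_\gamma(v)\to0$ in probability in each of these cases:*

*(a) $\gamma=9/10$ and $c<25/52$;*

*(b) $\gamma=1$ and $c=c_*:=(3+2\sqrt2)/12\approx0.4857$.*

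*Remark 5.* In both cases the normalization cancels the effect of centrality to first order. For $c>25/52\approx0.4808$, the common neighbors that dominate in expectation are absent from the sample. The rate $3/10$ then changes, and at $c_*$ it equals $1/3$.

## 5. Discussion

The normalized cut and the mixing time describe the points where the walk spends its time. In high dimension these points can be a vanishing share of the data. So any extension of the theory to typical seeds and unweighted error needs a further hypothesis, even for two spherical Gaussians.

Our results are asymptotic. Some error terms decay like very small powers of $n$, so (5) need not be accurate at moderate sizes. We have not determined the error from a uniform seed for $c=0$, or for $c\ge25/52$ other than $c_*$. We do not claim that (A4) is necessary for Theorem 3, and we do not know how quickly $\delta_n$ may tend to zero in Theorem 5.

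## References

Andersen, R., Chung, F., and Lang, K. Local graph partitioning using PageRank vectors. *FOCS*, 2006.

Anonymous. Local spectral clustering of density upper level sets. Manuscript submitted to ICML.

Arora, S. and Kannan, R. Learning mixtures of separated nonspherical Gaussians. *Ann. Appl. Probab.*, 2005.

Bakry, D. and Ledoux, M. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

Chen, F., Zhang, Y., and Rohe, K. Targeted sampling from massive block model graphs with personalized PageRank. *JRSS B*, 2020.

Dasgupta, S. and Schulman, L. A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. *JMLR*, 2007.

Fernandez V, M. and Zhu, Y. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.

Green, A., Balakrishnan, S., and Tibshirani, R. J. Statistical guarantees for local spectral clustering on random neighborhood graphs. *JMLR*, 2021. arXiv:1911.09714.

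Kloumann, I., Ugander, J., and Kleinberg, J. Block models and personalized PageRank. *PNAS*, 2017.

Koltchinskii, V. and Giné, E. Random matrix approximation of spectra of integral operators. *Bernoulli*, 2000.

Lawler, G. and Sokal, A. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. AMS*, 1988.

Li, P., Chien, E., and Milenkovic, O. Optimizing generalized PageRank methods for seed-expansion community detection. *NeurIPS*, 2019.

Li, S. and Schramm, T. Spectral clustering in the Gaussian mixture block model. arXiv:2305.00979, 2023.

Lovász, L. and Simonovits, M. Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms*, 1993.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.

Radovanović, M., Nanopoulos, A., and Ivanović, M. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 2010.

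Rosasco, L., Belkin, M., and De Vito, E. On learning with integral operators. *JMLR*, 2010.

Vempala, S. and Wang, G. A spectral algorithm for learning mixture models. *JCSS*, 2004.

von Luxburg, U., Radl, A., and Hein, M. Hitting and commute times in large random neighborhood graphs. *JMLR*, 2014.

Zhu, Z. A., Lattanzi, S., and Mirrokni, V. A local algorithm for finding well-connected clusters. *ICML*, 2013.

## Appendix A. Preliminaries

We use three standard results.

- **(T1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, a convolution of radial log-concave functions is radially nonincreasing.
- **(T2)** Let $\nu$ have density proportional to $\phi(x-m)$ times a log-concave function. Then $\nu$ satisfies the Gaussian isoperimetric inequality (Bakry & Ledoux, 1996). Consequently $\nu(|g-\int g\,d\nu|>u)\le2e^{-u^2/2}$ for 1-Lipschitz $g$. Also, any partition $S_1,S_2,S_3$ with $\operatorname{dist}(S_1,S_2)\ge h$, where $h\le1$, has $\nu(S_3)\ge c_0h\min\{\nu(S_1),\nu(S_2)\}$ for an absolute $c_0>0$.
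- **(T3)** A reversible chain with conductance $\varphi$ has spectral gap at least $\varphi^2/8$ (Lawler & Sokal, 1988).

**Notation.** Let $Z$ be standard Gaussian and let $Y$ have law $\mathbb P$, both independent of the sample. Write $x\sim y$ when $\|x-y\|\le r$. Put $\xi_0(u)=(d-\|u\|^2)/\sqrt{2d}$. By (4),
$$u\sim u'\iff\xi_0(u)+\xi_0(u')+\sqrt{2/d}\,\langle u,u'\rangle\ge\tau. \tag{6}$$
Two draws from the same component are adjacent with probability $\rho_0=\Pr(\xi_0(Z)\ge\tau/2)$, and $\rho_0/2\le\rho\le\rho_0$ by (T1). Moderate deviations for $\chi^2_d$, valid by (A1), give $\tau=(1+o(1))\sqrt{8c\log n}$. In particular, $\tau=o(\sqrt d)$.

Write $a\preceq b$ if $a\le be^{o(\tau^2)}$, and $a\doteq b$ if $a\preceq b\preceq a$. For random quantities these relations are meant w.h.p. With $\ell=1/(8c)>1/4$, we have $n\doteq e^{\ell\tau^2}$ and $\rho\doteq e^{-\tau^2/8}$. The positive constants $C,\eta$ do not depend on $n$ and may change between occurrences.

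Let $z(x)=x-s(x)\mu$, so that $\xi(x)=\xi_0(z(x))$. Call $t(x)=\xi(x)/\tau$ the *type* of $x$. Put $q(x)=\Pr(Y\sim x)$, and let $Q(w)=\Pr(Z\sim u)$ for any $u$ with $\xi_0(u)=w$. By (T1), $Q$ is nondecreasing, and
$$\tfrac12\phi(z(x))\le f(x)\le\phi(z(x)),\qquad \tfrac12Q(\xi(x))\le q(x)\le Q(\xi(x)). \tag{7}$$
Reflection in the hyperplane $x^1=0$ shows that
$$\Pr(Y\sim x,\ s(Y)=s(x))\ge q(x)/2. \tag{8}$$

Call $x$ *regular* if $|\xi(x)|$ and $|z(x)^1|$ are at most $M\tau$. A pair of regular points is *regular* if also $|\langle z(x),z(x')\rangle|\le M\tau\sqrt d$. For $x=Z\pm\mu$, the vector $z(x)$ differs from $Z$ only along $e$, and $|z(x)^1|\le|Z^1|$. We can therefore fix $M$ so large that a sampled pair is irregular with probability at most $n^{-3}$. From now on we work on the event that all sampled pairs are regular.

**Lemma 1.** *Let $x,x'$ be a regular pair with types $a,a'$. Let $s=\pm1$, and let $I$ be an interval meeting $[-M,M]$, of length at least a fixed $\epsilon>0$. Uniformly in these choices,*
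$$\Pr\big(Y\sim x,\,Y\sim x',\,s(Y)=s,\,t(Y)\in I\big)\doteq\exp\Big(-\tau^2\inf_{b\in I}\Big[\frac{b^2}2+\frac{(1-a-b)_+^2}4+\frac{(1-a'-b)_+^2}4\Big]\Big).$$
*Either or both adjacency conditions may be omitted, together with the corresponding terms.*

*Proof.* By (7), at the cost of a factor 2 we may take $Y=Z+s\mu$, restricted to $sZ^1\ge-\theta/2$. Put $u=x-s\mu$ and $u'=x'-s\mu$. Regularity and $\theta^2=O(\sqrt d)$ give $\xi_0(u)/\tau=a+o(1)$, and likewise for $u'$. They also show that the Gram matrix of $e,u/\sqrt d,u'/\sqrt d$ tends to the identity.

For bounded $\lambda\in\mathbb R$ and bounded $w\in\mathbb R^d$, with $k=\tau\lambda\sqrt{2/d}=o(1)$,
$$\log\mathbb Ee^{\tau\lambda\xi_0(Z)+\tau\langle w,Z\rangle}=\frac d2\big(k-\log(1+k)\big)+\frac{\tau^2\|w\|^2}{2(1+k)}=\frac{\tau^2}2\big(\lambda^2+\|w\|^2+o(1)\big).$$
By the Gärtner–Ellis theorem, the vector $\tau^{-1}(\xi_0(Z),Z^1,\langle u,Z\rangle/\sqrt d,\langle u',Z\rangle/\sqrt d)$ satisfies a large deviation principle with speed $\tau^2$ and rate $\|\cdot\|^2/2$.

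Apply it to (6). For the upper bound drop the constraint on $Z^1$, and for the lower bound replace it by $sZ^1\ge0$. Both limiting sets are convex with nonempty interior, and both have the stated infimum. The argument applies along every sequence of choices, which gives uniformity. ∎

The function $b^2/2+(1-a-b)_+^2/4$ is 1-strongly convex in $b$, with minimizer $(1-a)_+/3$. So for regular $x$ of type $a$,
$$q(x)\doteq e^{-\tau^2(1-a)_+^2/6},\qquad \Pr\Big(\Big|t(Y)-\frac{(1-a)_+}3\Big|>\epsilon\ \Big|\ Y\sim x\Big)\preceq e^{-\epsilon^2\tau^2/2}. \tag{9}$$

**Sample counts.** Given $x_i$, the number of its neighbors in a specified set is binomial, with some mean $m$. By Bernstein's inequality, w.h.p. it equals $m+O(\sqrt{m\log n}+\log n)$, simultaneously for all $i$ and all sets used below. We use this without further comment. In particular, every nonisolated vertex has $\deg(x)\ge nq(x)/(C\log n)$.

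**Heavy vertices.** Let $t_*=\sqrt{6\ell}-1>1/5$. Since
$$t_*^2+(1+2t_*)^2/4-2\ell=(20t_*^2+4t_*-1)/12>0,$$
every $t_0\in(1/5,t_*)$ close enough to $t_*$ satisfies $t_0^2+(1+2t_0)^2/4>2\ell$. Fix such a $t_0$, and call a vertex *heavy* if its type is at least $-t_0$. Heavy vertices have degree at least $n^\eta$, by (9). Lemma 1 and a union bound over pairs show that w.h.p. **every edge has a heavy endpoint**.

By Lemma 1, the smallest type in the sample is $-\sqrt{2\ell}+o_P(1)$. The inequality $\sqrt{2\ell}<t_*$ is equivalent to $c<1-\sqrt3/2$. In that case we take $t_0>\sqrt{2\ell}$, so that all vertices are heavy. If instead $c>1-\sqrt3/2$, then for small $\epsilon$ the expected number of edges at vertices of type below $-\sqrt{2\ell}+\epsilon$ tends to zero. This gives the isolated vertices of Remark 2.

## Appendix B. Proofs of Theorems 1 and 2

### B.1. Proof of Theorem 1

Each $\operatorname{vol}(\mathcal C^\pm[\mathbf X])$ has mean $n(n-1)\rho/2$ and variance $O(n^3\rho)$. The variance is in fact $O(n^3\mathbb Eq(Y)^2+n^2\rho)$, and Lemma 1 with (9) gives $\mathbb Eq(Y)^2\preceq e^{-\tau^2/5}$. Since $n\rho^2\doteq e^{(\ell-1/4)\tau^2}\to\infty$, either bound yields
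$$\operatorname{vol}(\mathcal C^\pm[\mathbf X])=(1+o_P(1))\,n^2\rho/2. \tag{10}$$
By (7), the expected cut is at most $n^2$ times
$$\Pr\Big(\Big\|Z+\frac{\theta e}{\sqrt2}\Big\|\le\frac r{\sqrt2}\Big)=e^{-\theta^2/4}\,\mathbb E\Big[e^{\theta Z^1/\sqrt2};\ \|Z\|\le\frac r{\sqrt2}\Big]\le\rho_0\,e^{-\theta^2/4+\theta^2r^2/(8d)}.$$
Here we used $\mathbb Ee^{aU^1}\le e^{a^2/(2d)}$ for $U$ uniform on the unit sphere. By (4), the last exponent equals $-\delta_n\tau/4$. Markov's inequality finishes the proof. ∎

### B.2. Proof of Theorem 2

**Step 1: a population chain.** We use the overlap method of Lovász & Simonovits (1993). Let $\Omega=\{x:x^1>0,\ \|x-\mu\|\le\sqrt d\}$, a convex set. Define
$$W_\Omega(x,\cdot)=\mathbb P\big(\cdot\mid\Omega\cap B(x,r)\big),\qquad q_\Omega(x)=\mathbb P\big(\Omega\cap B(x,r)\big),\qquad Q_\Omega(x,R)=\int_{\Omega\cap B(x,R)}\phi(y-\mu)\,dy.$$
By (T1), $Q_\Omega$ is log-concave in $(x,R)$. For $x\in\Omega$, reflection gives
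$$Q_\Omega(x,R)\ge\tfrac12\Pr\big(\|Z\|\le\sqrt d,\ \|Z-z(x)\|\le R\big).$$
The right side is smallest when $\|z(x)\|=\sqrt d$. The radius $R=r-\tau$ corresponds in (6) to a threshold at most $3\tau$. The large deviation principle in Lemma 1 therefore gives $Q_\Omega(x,r-\tau)\ge e^{-C\tau^2}$ throughout $\Omega$. Since $Q_\Omega\le1$, log-concavity yields
$$\log\frac{Q_\Omega(x,r+h)}{Q_\Omega(x,r-h)}\le\frac{2hC\tau^2}{\tau-h}\le\log2\qquad\text{for }h=\eta/\tau .$$
If $x,x'\in\Omega$ and $\|x-x'\|\le h$, both transition laws dominate the restriction of $\mathbb P$ to $\Omega\cap B(x,r-h)$, divided by $\mathbb P(\Omega\cap B(x,r+h))$. By (7), their total variation distance is at most $3/4$. The same then holds for $W_\Omega^2$.

The stationary law $\nu$ has density proportional to $fq_\Omega1_\Omega$. It is within a constant factor of a law covered by (T2). Given $S\subseteq\Omega$, let
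$$S_1=\{x\in S:W_\Omega^2(x,S^c)<\tfrac18\},\qquad S_2=\{x\in\Omega\setminus S:W_\Omega^2(x,S)<\tfrac18\},$$
and let $S_3$ be the rest of $\Omega$. Then $\operatorname{dist}(S_1,S_2)\ge h$. Either $S_3$ contains half the mass of $S$ or of $S^c$, or (T2) applies to sets of at least half those masses. In both cases $\nu(S_3)\ge\eta h\min\{\nu(S),\nu(S^c)\}$.

The stationary flow of $W_\Omega^2$ out of $S$ is at least $\nu(S_3)/16$. By (T3) applied to $W_\Omega^2$, the norm of $W_\Omega$ on mean-zero functions is at most $1-\eta/\tau^2$.

**Step 2: the sampled core.** This is a Hilbert–Schmidt comparison in the manner of Koltchinskii & Giné (2000) and Rosasco et al. (2010). Let $\mathcal U_\pm$ be the set of regular points with sign $\pm$ and $|t-\frac14|\le\frac1{100}$. Put $U_\pm=\mathcal U_\pm\cap\mathbf X$, and define
$$k(x,y)=\frac{1\{x\sim y;\ x,y\in\mathcal U_+\}}{\sqrt{q_\Omega(x)q_\Omega(y)}}.$$
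The operator $T$ on $L^2(\mathbb P)$ with kernel $k$ is a compression of an operator unitarily equivalent to $W_\Omega$. Its second singular value is thus at most $1-\eta/\tau^2$.

By (8) and (9), uniformly for $x\in\mathcal U_+$,
$$\Pr(Y\sim x,\ Y\in\mathcal U_+)=(1+O(n^{-\eta}))\,q_\Omega(x)\ge(\tfrac12-o(1))\,q(x). \tag{11}$$
Let $q_*=\inf_{\mathcal U_+}q_\Omega$. Since $0.76^2/3<1/4<\ell$, we have $nq_*^2\ge n^\eta$. Writing $k_x=k(x,\cdot)$, both $k$ and $\|k_x\|^2$ are at most $1/q_*$.

Let $\mathbf M_{ij}=k(x_i,x_j)1\{i\ne j\}/n$ and $\boldsymbol\Gamma_{ij}=\langle k_{x_i},k_{x_j}\rangle/n$. The nonzero spectrum of $\boldsymbol\Gamma$ is that of $n^{-1}\sum_ik_{x_i}\otimes k_{x_i}$. This average has mean $T^2$ and mean squared Hilbert–Schmidt error at most $1/(nq_*^2)$.

Also, $\mathbb E\|\mathbf M^2-\boldsymbol\Gamma\|_F^2\le C/(nq_*^2)$. Indeed, given $x_i$ and $x_j$, an off-diagonal entry has mean at most $2/(n^2q_*)$ in absolute value, and its conditional variance averages to at most $1/(n^3q_*^2)$. Each diagonal entry has second moment $O(1/(nq_*)^2)$.

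So w.h.p. the second singular value of $\mathbf M$ is at most $1-\eta/\tau^2$. By (11), the degrees $\deg_+$ inside $U_+$ equal $nq_\Omega(1+O(n^{-\eta}))$ and are at least $\deg/3$. The same singular value bound therefore holds for the normalized adjacency matrix of $U_+$.

For a function $g$ on the vertices, write
$$\mathcal E_\pm(g)=\sum_{\text{edges }xy}(g_x\pm g_y)^2,\qquad \mathcal N(A,g)=\sum_{x\in A}\deg(x)g_x^2 .$$
We have shown that
$$\mathcal N(U_+,g)\le C\tau^2\mathcal E_+(g),\qquad \mathcal N(U_+,g-m_+)\le C\tau^2\mathcal E_-(g), \tag{12}$$
where $m_+$ is the $\deg_+$-weighted mean of $g$ on $U_+$. Only edges inside $U_+$ are needed on the right. The same holds for $U_-$, with mean $m_-$.

**Step 3: layers.** Let $V_j$ be the set of heavy vertices with $|t-\frac14|\le2^j/100$, so that $V_0=U_+\cup U_-$. The map $a\mapsto(1-a)_+/3$ is nonnegative, is $\frac13$-Lipschitz, and fixes $\frac14$. By (9), each vertex of $V_{j+1}$ has a fraction $1-o(1)$ of its neighbors in $V_j$.

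After boundedly many layers, all heavy vertices are included. Add one last layer consisting of the remaining nonisolated vertices, whose neighbors are all heavy. Summing $g_x^2\le2g_y^2+2(g_x\pm g_y)^2$ over the relevant edges gives
$$\mathcal N(V_{j+1},g)\le4\mathcal N(V_j,g)+8\mathcal E_\pm(g).$$
Hence, for either sign,
$$\mathcal N(\mathbf X,g)\le C\mathcal N(V_0,g)+C\mathcal E_\pm(g). \tag{13}$$

**Step 4: conclusion.** On the subspace $m_+=m_-=0$, which has codimension two, (12) and (13) give $\mathcal N(\mathbf X,g)\le C\tau^2\mathcal E_-(g)$. Thus $\lambda_3\ge1/(C\tau^2)$.

By Lemma 1, the number $n_{+-}$ of edges between $U_+$ and $U_-$ satisfies $n_{+-}\doteq\operatorname{vol}(U_-)$. Summing over these edges and using (12) gives $n_{+-}(m_+-m_-)^2\le C\tau^2\mathcal E_-(g)$. So $\mathcal N(V_0,g-m_+)\le n^{o(1)}\mathcal E_-(g)$ for every $g$, and (13) gives $\lambda_2\ge n^{-o(1)}$.

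Finally, let $c<1-\sqrt3/2$. Every vertex is heavy and, by (8), has at least a third of its neighbors on its own side. Step 3 therefore also works inside the subgraph induced by $\mathcal C^+[\mathbf X]$, starting from $U_+$. Using both signs in (12), all nontrivial eigenvalues of the walk on this subgraph have modulus at most $1-\eta/\tau^2$. Its relative pointwise error after $m$ steps is at most $n^2(1-\eta/\tau^2)^m$, so it mixes in $O(\log^2n)$ steps. The same holds for $\mathcal C^-[\mathbf X]$. ∎

## Appendix C. Proof of Theorem 3

We need two facts that are also used in Appendix D. First, uniformly for $|w|\le\tau/2$,
$$(\log Q)'(w)=(\tau-w)/3+o(\tau). \tag{14}$$
To see this, take $\|u\|=\sqrt d-a\tau/\sqrt2$. The function $a\mapsto\tau^{-2}\log\Pr(Z\sim u)$ is concave by (T1), and it converges to $-(1-a)_+^2/6$ by (7) and (9). Its derivatives therefore converge locally uniformly. Since $d\xi_0(u)/da=\tau(1+o(1))$, this proves (14).

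Second, with $\overline{\mathbf W}=(\mathbf I+\mathbf W)/2$,
$$\sum_{m\ge0}(1-\alpha)^m\mathbf W^m=\sum_{j\ge0}\omega_j\overline{\mathbf W}^j,\qquad \omega_j=\frac1{2-\alpha}\Big(\frac{2-2\alpha}{2-\alpha}\Big)^j\in[0,1]. \tag{15}$$
The numbers $\alpha\omega_j$ form a probability distribution with mean at most $2/\alpha$.

**The walk stays on its side.** By (A4), $\theta\to\infty$. So the set
$$A=\{x\in\mathbf X:-\tfrac1{10}\le t(x)\le\tfrac12,\ |z(x)^1|\le\theta/4\}$$
contains all but $o_P(n)$ samples. Its members are heavy. Fix $x\in A$, say with $s(x)=1$, and condition on $Y\sim x$. There are three ways to leave the positive part of $A$.

- The type of $Y$ leaves $[-\frac1{10},\frac12]$. By (9), this has probability at most $n^{-\eta}$.
- The sign changes. Since $x^1\ge\theta/4$, we have $\xi_0(x+\mu)\le\xi(x)-\delta_n/2$. By (7) and (14), the probability is at most $2Q(\xi(x)-\delta_n/2)/Q(\xi(x))\le2e^{-\delta_n\tau/13}$.
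- The sign is unchanged and $|z(Y)^1|>\theta/4$. The law of $Z$ given $Z\sim z(x)$ is covered by (T2). Its mean is parallel to $z(x)$, and has norm $O(\tau)$ because the conditioning event has probability $e^{-O(\tau^2)}$. So the conditional mean of $Z^1$ is $o(\theta)$, and the probability is at most $4e^{-\theta^2/33}$.

Since $\theta^2\gg\delta_n\tau$, one step from $x\in A$ stays in $A$ on the same side, except with probability $\epsilon_n=Ce^{-\delta_n\tau/13}$. By (A4), $\epsilon_n$ is smaller than every power of $1/\tau$.

**Part (a).** Work in $L^2(\pi)$, with $\|\psi\|=1$ and $\langle s,\psi\rangle\ge0$. By (10), $\langle s,1\rangle=o_P(1)$. Theorem 1 gives $\langle s,(\mathbf I-\mathbf W)s\rangle=O_P(\epsilon_n)$. Since $\lambda_3\ge1/(C\tau^2)$, it follows that $\|s-\psi\|=o_P(1)$ and $\lambda_2=O_P(\epsilon_n)$.

For $j\ge m:=\lceil C\tau^4\rceil$, the spectral expansion gives
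$$\overline{\mathbf W}^j_{xy}/\pi_y=1+(1-\lambda_2/2)^j\psi(x)\psi(y)+O(1/n). \tag{16}$$
Take $j=m$, multiply by $\pi_ys(y)$, and sum over $y$. The right side becomes $o_P(1)+(1+o_P(1))\psi(x)$. For $x\in A$, the left side becomes $s(x)+O(m\epsilon_n)$. Hence $\psi=s+o_P(1)$ uniformly on $A$.

**Part (b).** By (15), $p_v(x)/\pi_x=\sum_j\alpha\omega_j\overline{\mathbf W}^j_{vx}/\pi_x$. The terms with $j<m$ are nonnegative. For each $x$, their sum has mean at most $\alpha m=o(1)$ when $v$ is drawn from $\pi$.

For the remaining terms use (16), together with $\lambda_2/\alpha=o_P(1)$ and $\psi(v)=s(v)+o_P(1)$. By Markov's inequality, w.h.p.
$$p_v(x)/\pi_x=1+s(v)s(x)+o(1)$$
for all but $o(n)$ samples $x$. The stated sweep cut thresholds this ratio at 1. ∎

## Appendix D. Proofs of Theorems 4 and 5

Call a point *$K$-typical* if $|\xi(x)|$ and $|z(x)^1|$ are at most $K$. A pair of such points is *$K$-typical* if also $|\langle z(v),z(x)\rangle|\le K\sqrt d$. For large fixed $K$, a sampled pair is $K$-typical with probability arbitrarily close to one. Define
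$$\chi=1\{s(v)\ne s(x)\},\qquad \zeta=\xi(v)+\xi(x)-\delta\chi,\qquad B=[0.36,\,0.44],$$
$$I(b)=\frac{b^2+(1-b)_+^2}2,\qquad J(b)=I(b)-\frac{(1-b)_+^2}6 .$$
The function $J$ is convex, and equals $\frac15+\frac56(b-\frac25)^2$ for $b\le1$.

Let $v,x$ be any regular pair with types $o(1)$. Splitting $[-M,M]$ into short intervals and applying Lemma 1 and (9), we obtain
$$\mathbb E\Big[\frac{1\{Y\sim v,\ Y\sim x,\ Y\text{ regular}\}}{q(Y)}\Big]\preceq e^{-\tau^2/5}. \tag{17}$$
With the further restriction $t(Y)\notin B$, the bound in (17) improves to $e^{-\tau^2(1/5+1/750)}$.

### D.1. Common Neighbors

Put $N_{v,x}(w)=n\Pr(Y\sim v,\ Y\sim x,\ \xi(Y)\le w)$. Its reference version is
$$N_0(w)=n\Pr\big(Z\sim\sqrt d f_1,\ Z\sim\sqrt d f_2,\ \xi_0(Z)\le w\big),$$
where $f_1,f_2$ are any orthonormal vectors. As in Lemma 1, $N_0(b\tau)\doteq e^{(\ell-I(b))\tau^2}$ for $b\in B$. We need to compare $N_{v,x}$ with $N_0$ to the finer precision $e^{o(\tau)}$.

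**Lemma 2.** *Uniformly over $K$-typical pairs, $w\in\tau B$, and bounded $h$,*
$$\log N_{v,x}(w+h)=\log N_0(w)+\tfrac12(\tau-w)\zeta+(\tau-2w)h+o(\tau).$$

*Proof.* Fix the sign $s$ of $Y$. Put $u_1=v-s\mu$, $u_2=x-s\mu$, and $\xi_j=\xi_0(u_j)=O(1)$. Since $\langle u_1,u_2\rangle=O(\sqrt d)$, their span has an orthonormal basis with $\|f_j-u_j/\sqrt d\|=O(d^{-1/2})$. Write $G_j=\langle Z,f_j\rangle$. Let
$$E=\{Z\sim u_1,\ Z\sim u_2,\ \xi_0(Z)\le w+h\},$$
and let $E_0$ be the event defining $N_0(w)$.

On either event the large deviation rate has a unique minimizer, because $I$ is strictly decreasing below $1/2$. So, conditionally on either event and with probability $1-o(1)$,
$$\xi_0(Z)=w+o(\tau),\qquad G_j=(\tau-w)/\sqrt2+o(\tau). \tag{18}$$
Fix $\epsilon>0$, and consider the affine map
$$Z\mapsto Z'=\Big(1+\frac{h+\epsilon}{\sqrt{2d}}\Big)Z+\sum_{j=1}^2\frac{\xi_j+h+2\epsilon}{\sqrt2}f_j .$$
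On (18), it lowers $\xi_0(Z)$ by $h+\epsilon+o(1)$ and raises $\sqrt2G_j$ by $\xi_j+h+2\epsilon+o(1)$. Here we use $\tau=o(\sqrt d)$. By (6), it sends the part of $E$ satisfying (18) into $E_0$.

The logarithm of the Jacobian times $\phi(Z')/\phi(Z)$ equals
$$(h+\epsilon)\xi_0(Z)-\sum_j\frac{\xi_j+h+2\epsilon}{\sqrt2}G_j+O(1)=-\tfrac12(\tau-w)(\xi_1+\xi_2)-(\tau-2w)h+O(\epsilon\tau).$$
This bounds $\Pr(E)/\Pr(E_0)$ from above. Replacing $h,\xi_1,\xi_2$ by their negatives gives a map from $E_0$ into $E$, again on (18), and hence the matching lower bound. Since $\epsilon$ is arbitrary,
$$\log\frac{\Pr(E)}{\Pr(E_0)}=\tfrac12(\tau-w)(\xi_1+\xi_2)+(\tau-2w)h+o(\tau).$$

It remains to impose $sZ^1\ge-\theta/2$. Given $\|Z\|,G_1,G_2$, the component of $Z$ orthogonal to $f_1,f_2$ is uniform on a sphere. Also $\langle f_j,e\rangle=O((\theta+1)/\sqrt d)$. So on (18), $Z^1$ is an asymptotically standard normal variable plus $o(\theta+1)$, and the constraint has conditional probability at least $1/3$.

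By (7), side $s$ therefore contributes $n\Pr(E)$, up to a constant factor, to $N_{v,x}(w+h)$. The larger of the two values of $\xi_1+\xi_2$, over $s=\pm1$, is $\zeta+o(1)$. ∎

### D.2. The Two-Step Term

Set $(b,\kappa)=(\frac25,\frac3{10})$ if $c<25/52$, and $(b,\kappa)=(\sqrt2-1,\frac13)$ if $c=c_*$. In both cases $J(b)<\frac15+\frac1{5000}$.

**Lemma 3.** *Let $(v,x)=(x_1,x_2)$, and let $\Sigma$ be the sum of $1/\deg(y)$ over their common neighbors $y$. There is a deterministic $a_n=-J(b)\tau^2+o(\tau^2)$ such that*
$$\log\Sigma=a_n+\kappa\tau\zeta+o_P(\tau).$$

*Proof.* Condition on a $K$-typical pair. For $w\in\tau B$, put
$$F(w)=\log\frac{N_{v,x}(w)}{nQ(w)}=-J(w/\tau)\tau^2+o(\tau^2).$$
Vertices with $\xi\le w$ have degree at most $2nQ(w)$, and vertices with $\xi\ge w$ have degree at least $nQ(w)/4$. Each of the following therefore holds w.h.p.

1. If $N_{v,x}(w)\to\infty$, then $\Sigma\ge e^{F(w)}/4$, by binomial concentration.
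2. For fixed $\epsilon>0$ and $w'\in\tau B$, the vertices with $\xi\in[w',0.44\tau]$ contribute at most $\exp\big(C\epsilon\tau+\sup_{w'\le w\le0.44\tau}F(w)\big)$. To see this, split the range into intervals of length $\epsilon$, and use Lemma 2 and Markov's inequality.
3. Vertices with type outside $B$ contribute $\preceq e^{-\tau^2(1/5+1/750)}$, by the restricted form of (17). This is negligible against $e^{-J(b)\tau^2}$.

*Case $c<25/52$.* Here $\ell>13/50=I(2/5)$. The maximum of $F$ lies at $w=(2/5+o(1))\tau$, where $N_{v,x}(w)\ge n^\eta$. Thus $\log\Sigma=\max F+o_P(\tau)$.

Define $F_0$ in the same way as $F$, using $N_0$. By Lemma 2, $F(w)=F_0(w)+(\tau-w)\zeta/2+o(\tau)$. Both functions are maximized at $(2/5+o(1))\tau$, so
$$\max F=\max F_0+\tfrac3{10}\tau\zeta+o(\tau).$$
Take $a_n=\max F_0$.

*Case $c=c_*$.* Here $\ell=I(b)$. Choose $w_n$ with $N_0(w_n)=1$, so that $w_n/\tau\to b$. Put
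$$w^*=w_n-\frac{1-b}{2(1-2b)}\,\zeta .$$
By Lemma 2, $\log N_{v,x}(w^*)=o(\tau)$. Moreover $N_{v,x}(w^*-\epsilon)\to0$ and $N_{v,x}(w^*+\epsilon)\to\infty$. In particular, w.h.p. no common neighbor has $\xi\le w^*-\epsilon$.

Lemma 2 and (14) give
$$F(w+h)-F(w)=(2\tau-5w)h/3+o(\tau)$$
for bounded $h$. Since $b>2/5$, each step of length $\epsilon$ to the right of $w^*-\epsilon$ decreases $F$. Apply fact 1 at $w^*+\epsilon$ and fact 2 at $w'=w^*-\epsilon$, then let $\epsilon\to0$. Using (14) once more,
$$\log\Sigma=F(w^*)+o_P(\tau)=-\log(nQ(w_n))+\frac{(1-b)^2}{6(1-2b)}\,\tau\zeta+o_P(\tau).$$
At $b=\sqrt2-1$ the coefficient equals $1/3$. Take $a_n=-\log(nQ(w_n))$. ∎

Write $h_m(v,x)=\mathbf W^m_{vx}/\pi_x$. Then $h_2(v,x)=\Sigma\operatorname{vol}(\mathbf X)/(\deg(v)\deg(x))$. For $K$-typical points, (9) and (10) give
$$\frac{\operatorname{vol}(\mathbf X)}{\deg(v)\deg(x)}\doteq e^{5\tau^2/24}. \tag{19}$$
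Since $\frac5{24}-\frac15=\frac1{120}$, Lemma 3 shows that w.h.p.
$$h_2(x_1,x_2)\ge e^{\tau^2(1/120-1/5000)}. \tag{20}$$

### D.3. All Longer Walks

Define $R_\alpha(v,x)=\sum_{m\ge3}(1-\alpha)^{m-3}\big(h_m(v,x)-1\big)$.

**Lemma 4.** *W.h.p., $\sup_{0<\alpha<1}|R_\alpha(x_1,x_2)|\le e^{\tau^2(1/120-1/2000)}$.*

*Proof.* Let $\mathcal T$ be the set of $K$-typical samples, and let $V_B$ be the set of vertices with type in $B$. In $L^2(\pi)$, put $g_0(x)=1_{\mathcal T}(x)/(n\pi_x)$ and $g_1=\mathbf Wg_0$. For any set $A$ of nonisolated vertices, (19) gives
$$\|g_11_A\|^2\preceq\frac{e^{5\tau^2/24}}{n^2}\sum_{v,x\in\mathcal T}\ \sum_{y\in A\setminus\{v,x\}}\frac{1\{y\sim v,\ y\sim x\}}{\deg(y)} .$$
In the double sum, the terms with $v=x$ total at most $n$. They contribute $o(1)$, because $\ell>5/24$. For the other terms, use $\deg(y)\ge nq(y)/(C\log n)$, both forms of (17), and Markov's inequality. We obtain
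$$\|g_1\|^2\preceq e^{\tau^2/120},\qquad \|g_11_{V_B^c}\|^2\preceq e^{\tau^2(1/120-1/750)}. \tag{21}$$

Next we show that the walk rarely returns to $V_B$ in two steps. Apply (9) with $\epsilon=0.06$. Except with probability $\preceq e^{-0.0018\tau^2}$, the first step from $V_B$ lands at a type above $0.126$, and the second at a type below $0.352$. The vertices from which these steps start have degree at least $e^{\tau^2/10}$, so the same bounds hold in the sample. By reversibility, for any $g$,
$$\|\mathbf W(g1_{V_B})\|^2\le\max_{y\in V_B}\mathbf W^2(y,V_B)\,\|g\|^2\le e^{-\tau^2/750}\|g\|^2 .$$
Together with (21), this gives
$$\|g_1\|\,\|\mathbf Wg_1\|\preceq e^{\tau^2(1/120-1/1500)}. \tag{22}$$

Let $H_j(v,x)=(\mathbf W^3\overline{\mathbf W}^j)_{vx}/\pi_x\ge0$. By (15), $R_\alpha=\sum_j\omega_j(H_j-1)$. The spectral expansion gives $|H_j-1|\le n^2(1-\lambda_2/2)^j$. Put $j_0=\lceil10\log n/\lambda_2\rceil$, which is $n^{o(1)}$ by Theorem 2. Then
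$$\sup_\alpha|R_\alpha(v,x)|\le\sum_{j\le j_0}\big(H_j(v,x)+1\big)+o(1).$$
For every $j$,
$$\frac1{n^2}\sum_{v,x\in\mathcal T}H_j(v,x)=\langle g_1,\overline{\mathbf W}^j\mathbf Wg_1\rangle\le\|g_1\|\,\|\mathbf Wg_1\|.$$
By (22) and Markov's inequality, the claimed bound holds w.h.p. for all but $o(n^2)$ pairs in $\mathcal T$. Exchangeability, followed by $K\to\infty$, completes the proof. ∎

### D.4. The Sweep Cuts

We may take $v=x_1$. For nonisolated $x\ne v$ not adjacent to $v$, expanding (2) gives
$$p_v(x)=\pi_x(1-\alpha)^2\big[\alpha h_2(v,x)+\alpha(1-\alpha)R_\alpha(v,x)+1-\alpha\big].$$
Combine Lemmas 3 and 4 with (14), (20) and exchangeability. W.h.p., all but $o(n)$ samples $x$ satisfy the following, uniformly in $\alpha$:
$$\begin{aligned}
p_v(x)&=\pi_x(1-\alpha)^2\big[(1+o(1))\,\alpha h_2(v,x)+1-\alpha\big],\\
\log\deg(x)&=A_1+\tau\xi(x)/3+o(\tau),\\
\log h_2(v,x)&=A_2+\tau\big[(\kappa-\tfrac13)\xi(x)-\kappa\delta\chi\big]+o(\tau).
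\end{aligned}$$
Here $A_1$ and $A_2$ do not depend on $x$.

The logarithm of a sum of two positive terms is within $\log2$ of the larger logarithm. So on these samples, every sweep cut has the form
$$\big\{(\kappa-\gamma/3)\xi-\kappa\delta\chi>a+o(1)\big\}\ \cup\ \big\{(1-\gamma)\xi>a'+o(1)\big\}, \tag{23}$$
for some $a,a'\in[-\infty,\infty]$. When $\gamma=1$, the stationary term is exactly constant in $x$. We then absorb it into $\beta$ and omit the second set.

By symmetry, the central limit theorem and the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $(\chi,\xi)$ converges uniformly in probability. Its limit is that of a fair bit and an independent standard normal variable $N$.

Suppose first that $\kappa\ne\gamma/3$. The $o(1)$ terms in (23) then affect only $o_P(n)$ samples, uniformly in $a,a'$. For $\chi=0$ and $\chi=1$, the first set in (23) requires $\xi$ to lie in half-lines $I_0$ and $I_1\subseteq I_0$, respectively. If $a$ is finite, $I_0\setminus I_1$ is an interval of length
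$$L=\frac{\kappa\delta}{|\kappa-\gamma/3|};$$
otherwise it is empty. The second set is a half-line $I'$, possibly empty, that does not depend on $\chi$. Hence, uniformly over all sweep cuts,
$$\operatorname{err}_v(S_{\alpha,\beta,\gamma}(v))=\tfrac12-\tfrac12\Pr\big(N\in I_0\setminus(I_1\cup I')\big)+o_P(1)\ \ge\ \operatorname{tail}(L/2)-o_P(1).$$
If $\delta=0$, the middle expression is $\frac12+o_P(1)$.

For $\alpha=1/2$, (20) makes the stationary term negligible, so $I'$ may be taken empty. Choosing $\beta$ to center $I_0\setminus I_1$ at zero attains the lower bound. With $\kappa=3/10$ we have $L=9\delta/|9-10\gamma|$, which proves Theorem 4.

Finally, both cases of Theorem 5 have $\kappa=\gamma/3$. For $\alpha=1/2$, the quantity $\tau^{-1}\log(p_v(x)/\deg(x)^\gamma)$ then equals a constant minus $\kappa\delta\chi$, up to $o(1)$, on all but $o(n)$ samples. Since $\delta>0$, a threshold midway between the two values misclassifies only $o(n)$ samples. ∎
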